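\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\def\sn{|\!|\!|}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\tanc}{\operatorname{tanc}}
\newcommand{\diag}{\operatorname{diag}}
\def\Re{\mathrm{Re}}
\def\mZ{\mathbb{Z}}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\Tr{\mathrm{Tr}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bP{\mathbf{P}}
\def\bE{\mathbf{E}}
\def\bM{\mathbf{M}}
\def\fH{\mathfrak{H}}
\def\cB{\mathcal{B}}
\def\cW{\mathcal{W}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Randomised Representation for Quantum Quadratic-Exponential Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finitely many quantum variables which satisfy the Weyl commutation relations with a nonsingular matrix. A theorem of Vladimirov expresses their quadratic-exponential moment (QEM) as a Gaussian average of their moment-generating function (MGF), assuming the latter is finite everywhere. We reduce this theorem to the fact that the variances of independent Gaussian random variables add. In the Bargmann space of entire functions, the MGF comes from translating a Gaussian vector and the QEM comes from dilating it, and an independent Gaussian translation has the same effect in distribution as a dilation. The upper bound on the QEM through weighted $L^2$-norms of the MGF follows. A separate short argument removes the finiteness assumption.
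\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In the analysis of a quantum stochastic system, one often needs to show that its positions and momenta are unlikely to be large. These operators have no joint distribution, but the sum of their squares is a single observable, and its exponential moments control its tails. Such quadratic-exponential moments (QEMs) also serve as risk-sensitive costs in quantum control (\cite{VPJ_2021}). For non-Gaussian states, they are less accessible than the moment-generating function (MGF), which involves only linear combinations of the variables.

The main theorem of (\cite{V_2022}) represents the QEM as an average of the MGF over an explicit classical Gaussian distribution, and the QEM bounds of that work are deduced from it. Its proof splits the system into position-momentum pairs and applies to each pair an identity between unbounded operators from \cite[Theorem A.1]{VPJ_2021}. That identity, which carries the difficulty, is obtained by deriving and solving an operator differential equation. An earlier randomisation, with three auxiliary variables per mode, uses complex symplectic factorisations (\cite{VPJ_2019}).

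The theorem has several relatives. For the opposite sign of the exponent, where the operators are bounded, it corresponds to the Mehler formula of the Weyl calculus (\cite{H_1995}); see (\cite{C_2023}) for a derivation of such formulas from holomorphic kernels. At the algebraic level, it follows from the ordering rules of (\cite{CG_1969a}), whose antinormal version links photon number generating functions to the Husimi distribution (\cite{AKG_2022}). An ordering calculation for unbounded operators needs an additional convergence argument before it applies to a general state. Also, the Gutzmer formula of (\cite{T_2008}) amounts to a Laguerre series for the spherical averages of the MGF.

The proof given below uses no differential equation, operator ordering or special functions. We describe a pure state by an entire function $f$ and take a standard complex Gaussian vector $\zeta$. Up to explicit factors, the MGF is the mean of $|f(\zeta+w)|^2$ for a vector $w$, and the QEM is the mean of $|f(D\zeta)|^2$ for a diagonal matrix $D$. If $w$ is a suitable independent Gaussian vector, then $\zeta+w$ and $D\zeta$ have the same distribution, and the theorem follows. All modes are treated at once. Only nonnegative scalar functions are averaged, so Tonelli's theorem justifies the interchange of integrals even when the QEM is infinite.

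The ingredients are classical. The holomorphic model is due to \cite{B_1961}. Its weighted translations are discussed in (\cite{H_2000}), and its unbounded dilations in \cite[Proposition 2.1]{AV_2018}. Adding independent Gaussian vectors is the familiar mechanism behind the Ornstein-Uhlenbeck semigroup (\cite{J_1997}). Our contribution is to combine them into a proof of the QEM representation, which, to our knowledge, has not been done before.

Section~\ref{sec:var} defines the two kinds of moments. Section~\ref{sec:hol} expresses them through translations and dilations. Section~\ref{sec:rand} states and proves the representation, and Section~\ref{sec:bound} derives from it the Gaussian formula and the weighted-norm bound. Section~\ref{sec:conc} concludes. Appendix~\ref{sec:app}, which the main proof does not use, dispenses with the finiteness of the MGF.

\section{Quantum variables and their exponential moments}\label{sec:var}

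We work in the setting of (\cite{V_2022}). Let $X=(X_k)_{1\leqslant k\leqslant n}$ be a vector of $n=2\nu$ self-adjoint operators on a separable Hilbert space $\fH$. Their canonical commutation relations (CCRs) $[X,X^\rT]=2i\Theta$ are understood in the Weyl form: the unitary operators $\cW(u)=\re^{iu^\rT X}$ are strongly continuous in $u$, and
\begin{equation}\label{Weyl}
  \cW(u+v)=\re^{iu^\rT\Theta v}\cW(u)\cW(v),
  \qquad u,v\in\mR^n.
\end{equation}
Throughout, the real antisymmetric matrix $\Theta$ is nonsingular. We write $Q$ for the closure of $X_1^2+\ldots+X_n^2$. It is self-adjoint, as the eigenbasis (\ref{eig}) below shows.

Given a density operator $\rho$, a self-adjoint operator with spectral measure $E$ has the probability distribution $\Tr(\rho E(\cdot))$. The quantum expectation $\bE$ of a nonnegative function of the operator is the integral over this distribution, and may equal $+\infty$. This defines the MGF and the QEM:
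\begin{equation}\label{moments}
  \Psi(u):=\bE\re^{u^\rT X},
  \qquad
  \Xi(\mu):=\bE\re^{\frac{\mu}{2}Q},
\end{equation}
where $u\in\mR^n$ and $\mu>0$. Markov's inequality turns any bound on the QEM into a tail estimate, since $\bP(Q\geqslant 2\epsilon)\leqslant\re^{-\mu\epsilon}\Xi(\mu)$. Classical expectations are denoted by $\bM$.

For an orthogonal matrix $O$, replacing $X$ with $O^\rT X$ preserves $Q$ and replaces $\Theta$, $\Psi$ with $O^\rT\Theta O$, $\Psi(O\,\cdot)$. Theorem~\ref{th:main} below is invariant under this change. In its proof we may therefore take $\Theta$ in the normal form
\begin{equation}\label{normal}
  \Theta=\diag(\theta_1,\ldots,\theta_\nu)\otimes
  \begin{bmatrix}0&1\\-1&0\end{bmatrix},
  \qquad \theta_k>0.
\end{equation}
To each $u\in\mR^n$ we then assign the vector $w=w(u)\in\mC^\nu$ with entries
\begin{equation}\label{w}
  w_k:=\sqrt{\theta_k}\,(u_{2k-1}-iu_{2k}).
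\end{equation}

\section{Exponential moments as translations and dilations}\label{sec:hol}

Let
\begin{equation}\label{phi}
  \varphi_s(z):=\frac{1}{\pi s}\re^{-|z|^2/s},\qquad z\in\mC,
\end{equation}
be the complex Gaussian density of variance $s>0$, and let $\zeta$ be a random vector in $\mC^\nu$ whose entries are independent with density $\varphi_1$. We use two textbook facts; see (\cite{B_1961}) and \cite[Sections 1.5, 1.6]{F_1989}.

First, every entire function $f(z)=\sum_{m\in\mZ_+^\nu}f_mz^m$ on $\mC^\nu$ satisfies the Parseval identity
\begin{equation}\label{Pars}
  \|f\|^2:=\bM|f(\zeta)|^2=\sum_m m!\,|f_m|^2\in[0,+\infty].
\end{equation}
Those with $\|f\|<\infty$ form the Bargmann space $\cB$, in which the monomials are an orthogonal basis. Evaluation at a point $c\in\mC^\nu$ is a bounded functional on $\cB$, namely, the inner product with $\re^{c^*z}$, where $c^*:=\overline{c}{}^{\rT}$.

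Second, by the Stone-von Neumann theorem, $\fH$ can be identified with a finite or countable orthogonal sum of copies of $\cB$, on each of which
\begin{equation}\label{WB}
  (\cW(u)f)(z)=\re^{-\frac12|w|^2+iw^*z}f(z+iw),
  \quad w=w(u).
\end{equation}
The generator $u^\rT X$ acts on polynomials as $w^*z+w^\rT\partial_z$.

In particular, on polynomials, $X_{2k-1}=\sqrt{\theta_k}(z_k+\partial_{z_k})$ and $X_{2k}=i\sqrt{\theta_k}(z_k-\partial_{z_k})$. The sum of their squares is $2\theta_k(2z_k\partial_{z_k}+1)$, and so
\begin{equation}\label{eig}
  \frac12Qz^m=\sum_{k=1}^\nu\theta_k(2m_k+1)\,z^m.
\end{equation}

In the next two lemmas, $\fH=\cB$, and $\rho$ is the pure state given by a unit vector $f\in\cB$.

\begin{lem}\label{lem:dil}
Let $\omega_k:=\mu\theta_k$ and $D:=\diag(\re^{\omega_1},\ldots,\re^{\omega_\nu})$. Then
\begin{equation}\label{dil}
  \Xi(\mu)=(\det D)\,\bM|f(D\zeta)|^2.
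\end{equation}
\end{lem}
\begin{pf}
By (\ref{eig}), and by (\ref{Pars}) applied to $f(Dz)$, both sides equal $\sum_m m!\,|f_m|^2\prod_k\re^{(2m_k+1)\omega_k}$.
\hfill$\blacksquare$
\end{pf}

\begin{lem}\label{lem:tr}
If $\Psi$ is finite everywhere, then, with $w=w(u)$,
\begin{equation}\label{tr}
  \Psi(u)=\re^{\frac12|w|^2}\,\bM|f(\zeta+w)|^2,
  \qquad u\in\mR^n.
\end{equation}
\end{lem}
\begin{pf}
Since $\Psi(tu)<\infty$ for all real $t$, the spectral theorem and dominated convergence show that $t\mapsto\re^{tu^\rT X}f$ is an entire $\cB$-valued function. Evaluation at $z$ is bounded, so both sides of
\[
  (\re^{tu^\rT X}f)(z)=\re^{\frac12t^2|w|^2+tw^*z}f(z+tw)
\]
are entire in $t$. They agree for imaginary $t$ by (\ref{WB}), and hence for $t=\frac12$. Therefore,
\begin{align*}
  \Psi(u)&=\|\re^{\frac12u^\rT X}f\|^2\\
  &=\pi^{-\nu}\int_{\mC^\nu}
  \re^{\frac14|w|^2+\Re(w^*z)-|z|^2}\,|f(z+\tfrac w2)|^2\,\rd z.
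\end{align*}
The exponent equals $\frac12|w|^2-|z-\frac w2|^2$. Taking $z-\frac w2$ as the integration variable gives (\ref{tr}).
\hfill$\blacksquare$
\end{pf}

\section{The randomised representation from a sum of Gaussian vectors}\label{sec:rand}

We return to an arbitrary $\fH$ and $\rho$. The following is the theorem of \cite[Section 4]{V_2022}. As usual, $\tanc z:=(\tan z)/z$ and $\sinc z:=(\sin z)/z$, with the value $1$ at $z=0$.

\begin{thm}\label{th:main}
Let $X$ satisfy (\ref{Weyl}) with $\det\Theta\ne0$, and let its MGF $\Psi$ be finite everywhere. Then, for every $\mu>0$, the matrix $K(\mu):=\tanc(\mu\Theta)$ satisfies $0\prec K(\mu)\prec I_n$, and
\begin{equation}\label{main}
  \Xi(\mu)=\frac{\bM\Psi(\sqrt\mu Z)}{\sqrt{\det\cos(\mu\Theta)}},
\end{equation}
where $Z$ is a centred Gaussian vector in $\mR^n$ with covariance matrix $K(\mu)$. The equality includes the case when either side is infinite.
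\end{thm}
\begin{pf}
By (\ref{normal}), $(\mu\Theta)^2=-\diag(\omega_k^2)\otimes I_2$, where $\omega_k=\mu\theta_k$. Hence,
\begin{equation}\label{Kcos}
\begin{aligned}
  K(\mu)&=\diag(\omega_k^{-1}\tanh\omega_k)\otimes I_2,\\
  \cos(\mu\Theta)&=\diag(\cosh\omega_k)\otimes I_2,
\end{aligned}
\end{equation}
which gives $0\prec K(\mu)\prec I_n$.

Diagonalise $\rho$ and split its eigenvectors into their components in the copies of $\cB$. Since $u^\rT X$ and $Q$ act on each copy separately, this makes $(\Psi,\Xi)$ a countable convex combination of such pairs for unit vectors in $\cB$. Each term of positive weight has a finite MGF. By monotone convergence, it suffices to prove (\ref{main}) for one unit vector $f\in\cB$. Put $G(w):=\bM|f(\zeta+w)|^2$.

Let $\eta$ be independent of $\zeta$ and have independent entries with densities $\varphi_{s_k}$, where $s_k:=\re^{2\omega_k}-1$. Since variances add,
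\begin{equation}\label{key}
  \zeta+\eta\ \text{ has the same distribution as }\ D\zeta.
\end{equation}
By Lemma~\ref{lem:dil} and Tonelli's theorem, the left-hand side of (\ref{main}) is therefore
\begin{equation}\label{left}
  (\det D)\,\bM G(\eta)
  =\int_{\mC^\nu}G(w)\prod_{k=1}^\nu\re^{\omega_k}\varphi_{s_k}(w_k)\,\rd w.
\end{equation}
By (\ref{w}) and (\ref{Kcos}), the entries of $w(\sqrt\mu Z)$ are independent with densities $\varphi_{2\tanh\omega_k}$. Thus, by Lemma~\ref{lem:tr}, the right-hand side of (\ref{main}) is
\begin{equation}\label{right}
  \int_{\mC^\nu}G(w)\prod_{k=1}^\nu
  \frac{\re^{\frac12|w_k|^2}\varphi_{2\tanh\omega_k}(w_k)}{\cosh\omega_k}\,\rd w.
\end{equation}
Since $s_k=2\re^{\omega_k}\sinh\omega_k$ and $1/s_k=\frac12(\coth\omega_k-1)$, the $k$th factors in (\ref{left}) and (\ref{right}) both equal $\re^{-|w_k|^2/s_k}/(2\pi\sinh\omega_k)$.
\hfill$\blacksquare$
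\end{pf}

The step (\ref{key}) is a probabilistic counterpart of the normal ordering rule $\sum_{j\geqslant0}\frac{s^j}{j!}(a^\dagger)^ja^j=(1+s)^{a^\dagger a}$ for an annihilation operator $a$ with $[a,a^\dagger]=1$ (\cite{CG_1969a}). Being an equality of distributions, it applies to the nonnegative function $|f|^2$ without any condition on the growth of $f$.

\section{Consequences for Gaussian and non-Gaussian states}\label{sec:bound}

For completeness, we recover the two results of \cite[Section 5]{V_2022}, by the same deductions as there. Put $L:=(\mu K(\mu))^{-1}$ and $\|u\|_N^2:=u^\rT Nu$. Writing out the density of $\sqrt\mu Z$ and using $\tanc z\cos z=\sinc z$, we obtain from (\ref{main})
\begin{equation}\label{int}
  \Xi(\mu)=\frac{(2\pi)^{-\nu}}{\sqrt{\det(\mu\sinc(\mu\Theta))}}
  \int_{\mR^n}\re^{-\frac12\|u\|_L^2}\Psi(u)\,\rd u.
\end{equation}
A Gaussian state with mean $M$ and real covariance matrix $C$ has $\Psi(u)=\re^{M^\rT u+\frac12\|u\|_C^2}$. The integral (\ref{int}) then converges exactly when $C\prec L$, that is, when the spectral radius of $\mu CK(\mu)$ is less than $1$. In that case,
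\begin{equation}\label{Gauss}
  \Xi(\mu)=\frac{\exp\big(\frac12\|M\|_{(L-C)^{-1}}^2\big)}
  {\sqrt{\det(\cos(\mu\Theta)-\mu C\sinc(\mu\Theta))}},
\end{equation}
because $\mu L\sinc(\mu\Theta)=\cos(\mu\Theta)$. For a general state and a real symmetric matrix $P\succ0$, let
\[
  \sn\Psi\sn_P^2:=\int_{\mR^n}\re^{-\|u\|_P^2}\Psi(u)^2\,\rd u.
\]

\begin{thm}\label{th:upper}
With the assumptions of Theorem~\ref{th:main}, for every $\mu>0$,
\begin{equation}\label{upper}
  \Xi(\mu)\leqslant
  \frac{(4\pi)^{-\nu/2}}{\sqrt{\det(\mu\sinc(\mu\Theta))}}
  \inf_{0\prec P\prec L}\frac{\sn\Psi\sn_P}{\sqrt[4]{\det(L-P)}}.
\end{equation}
\end{thm}
\begin{pf}
The integrand in (\ref{int}) is the product of $\re^{-\frac12\|u\|_P^2}\Psi(u)$ and $\re^{-\frac12\|u\|_{L-P}^2}$. Their $L^2$-norms are $\sn\Psi\sn_P$ and $\pi^{\nu/2}\det(L-P)^{-1/4}$. Apply the Cauchy-Schwarz inequality and take the infimum over $P$.
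\hfill$\blacksquare$
\end{pf}

The estimate for open quantum harmonic oscillators in \cite[Section 6]{V_2022} depends on the representation only through (\ref{upper}).

\section{Conclusion}\label{sec:conc}

For finitely many quantum variables with a nonsingular CCR matrix, the randomised representation of the QEM is the rule for adding Gaussian variances, read in the Bargmann space. Noncommutativity enters through the standard formula (\ref{WB}) for the Weyl operators. The matrices $\tanc(\mu\Theta)$ and $\cos(\mu\Theta)$ arise when the vacuum MGF $\re^{|w|^2/2}$ is absorbed into a Gaussian density.

\appendix
\section{Proof of (\ref{tr}) without the finiteness assumption}\label{sec:app}

The finiteness of $\Psi$ was needed only for the analytic continuation in Lemma~\ref{lem:tr}. We show that (\ref{tr}) holds in $(0,+\infty]$ for every unit vector $f\in\cB$. Theorems~\ref{th:main} and \ref{th:upper} then hold for every density operator, with the same proofs. The argument uses the known formula for the characteristic function of the Husimi distribution (\cite{CG_1969b}), which we verify first.

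Let $w=w(u)$ and $\ell(z):=2\Re(w^*z)$. For all $g,h\in\cB$,
\begin{equation}\label{Hus}
  \bM\big(\overline{g(\zeta)}h(\zeta)\re^{i\ell(\zeta)}\big)
  =\re^{-\frac12|w|^2}\langle g,\cW(u)h\rangle,
\end{equation}
where the inner product is antilinear in $g$. Indeed, both sides are bounded sesquilinear forms, and the exponentials span a dense subspace of $\cB$ because they represent point evaluations. It thus suffices to take $g(z)=\re^{c^*z}$ and $h(z)=\re^{b^\rT z}$. Both sides are then $\re^{(b+i\overline w)^\rT(c+iw)}$, by (\ref{WB}) and the Gaussian identity $\bM\re^{\alpha^\rT\zeta+\beta^\rT\overline\zeta}=\re^{\alpha^\rT\beta}$ for $\alpha,\beta\in\mC^\nu$.

Now set $g=h=f$ in (\ref{Hus}) and replace $u$ with $tu$, $t\in\mR$. This is an equality of characteristic functions. It says that the law of $\ell$ under the probability density $\pi^{-\nu}|f(z)|^2\re^{-|z|^2}$ is the convolution of the law of $u^\rT X$ with the centred real Gaussian law of variance $|w|^2$. Exponential moments multiply under convolution, whether finite or not, so
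\begin{align*}
  \re^{\frac12|w|^2}\Psi(u)
  &=\bM\big(|f(\zeta)|^2\re^{\ell(\zeta)}\big)\\
  &=\re^{|w|^2}\,\bM|f(\zeta+w)|^2,
\end{align*}
where the last step uses $\ell(z)-|z|^2=|w|^2-|z-w|^2$. This is (\ref{tr}).

\end{document}
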